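# A capacity formula for the Mercer eigenvalues of the Generalized Gaussian RBF and other stationary kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Mercer eigenvalues of the Gaussian kernel under a Gaussian measure are classical, but the computation does not survive a change of kernel or of measure. We find their logarithmic asymptotics, with the exact constant and in every dimension, whenever either the spectral density of the kernel or the density of the data is log-concave. The other density needs only a weak local regularity. The counting function is a weighted Monge–Ampère capacity, up to an explicit error. This one formula contains the phase-space law, its failure at a threshold, and a different law beyond that threshold. As an application we determine the eigenvalue decay of the Generalized Gaussian RBF kernel, which was left open by Singh.

## 1. Introduction

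The behaviour of a kernel $k(x-x')$ on data drawn from a measure $\mu$ on $\mathbf R^d$ is governed by the eigenvalues $\Lambda_1\ge\Lambda_2\ge\cdots$ of its Mercer expansion in $L^2(\mu)$. They determine the effective dimension in kernel regression and the error of the best low-rank approximation. For the Gaussian radial basis function (GRBF) $e^{-\sigma^2|x|^2}$ and a Gaussian $\mu$, they are known in closed form [ZWRM]. That computation rests on Hermite polynomials, and it already fails for the following function from [Ka].

**Definition 1.1.** For $\sigma,\sigma_0>0$, the *Generalized Gaussian RBF* (GGRBF) is
$$K_{\sigma,\sigma_0}(x)=e^{-\sigma^2|x|^2}\exp\big(e^{-\sigma_0^2|x|^2}-1\big).$$

Singh [Si] studies the reproducing kernel Hilbert space (RKHS) that has this function as its weight. He asks for the Mercer eigenvalues of the kernel, and whether an associated Hermite-like family is orthogonal. The first question is an instance of a general one: how does the spectrum depend on the pair $(k,\mu)$?

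Widom [W1] showed that for slowly decaying spectral densities the eigenvalues are counted by a volume in phase space. For rapidly decaying ones he found three different laws on an interval [W2]. In higher dimensions, Belkin [Be] gave upper bounds for smooth radial kernels. Janz, Akhavan and Tsybakov [JAT] recently obtained rates on a cube that are sharp up to constants. Exact constants are known in Kolmogorov's problem on widths of bounded holomorphic functions on a compact set, through Zakharyuta [Z], Nivoche [N] and Bandtlow–Nivoche [BN]. These results do not cover the GGRBF under a Gaussian measure, where the kernel is entire of infinite order and the data are unbounded.

Write the density of $\mu$ as $e^{-2V}$ and the spectral density of $k$ as $e^{-2W}$. Our main result, Theorem 3.7, says that for convex $W$
$$\#\{n:\Lambda_n>e^{-2E}\}\ \approx\ \sup_v\ \frac1{d!}\int_{\{x\in\mathbf R^d:\ v(x)>V(x)-E\}}(dd^cv)^d .$$
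Here $v$ runs over the locally bounded plurisubharmonic functions with $v(z)\le W^*(\operatorname{Im}z)$, and $W^*$ is the Legendre transform. For the usual densities, $\approx$ means equality up to factors $1+O(E^{-1/12})$ in the value and in $E$. No symmetry, homogeneity, regular variation or compact support is assumed, and the roles of $V$ and $W$ can be exchanged. If the kernel or the measure is Gaussian, the integrated formula holds up to a shift of $O(\log E)$ (Theorem 3.8).

The proof replaces the native space of $k$ by a weighted $L^2$ space of holomorphic functions. For the GRBF this can be done exactly [SHS]. We then prove two non-asymptotic inequalities in that space. Several ideas are borrowed:

- The relation between small eigenvalues and plurisubharmonic envelopes comes from work on compact manifolds by Berman–Boucksom [BB], Berndtsson [B2], Darvas–Lu–Rubinstein [DLR] and Finski [F].
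- The Legendre duality between envelopes and paths of weights is that of Ross–Witt Nyström [RW].
- The smoothing of $W^*$ uses the self-concordance argument of Bubeck–Eldan [BE].

Section 2 fixes notation and collects known tools. Section 3 builds the function space and proves the formula. Section 4 evaluates the capacity and answers the two questions of [Si].

## 2. Notation & Preliminaries

### 2.1. Field Notation

We write $z=x+iy\in\mathbf C^d$, identify $\mathbf R^d$ with $\{y=0\}$, and regard functions of $y$ as functions of $z$. The closed real ball of radius $r$ about $0$ is $B_r$, and $\mathbb B(z,r)$ is an open complex ball. Lebesgue measure of a set $P$ is $|P|$, and $F^*(y)=\sup_\xi(y\cdot\xi-F(\xi))$. We abbreviate plurisubharmonic to psh. Constants $C,c>0$ never depend on the large parameter $E$.

### 2.2. Kernel Notation

A *potential* is a lower semicontinuous $V:\mathbf R^d\to[0,\infty]$ with $0<\int e^{-2V}<\infty$. Given potentials $V$ and $W$, put
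$$d\mu=e^{-2V}dx,\qquad k(x)=(2\pi)^{-d}\int e^{-ix\cdot\xi}e^{-2W(\xi)}d\xi .$$
The Mercer operator is unitarily equivalent to $e^{-V}e^{-2W(i\nabla)}e^{-V}$. Hence the numbers $\sqrt{\Lambda_n}\le1$ are the singular values of the Hilbert–Schmidt kernel $(2\pi)^{-d/2}e^{-V(x)-ix\cdot\xi-W(\xi)}$. They decrease when $V$ or $W$ increases, and *they are unchanged when $V$ and $W$ are exchanged*. We set
$$\Lambda_n=e^{-2E_n},\qquad N(E)=\#\{n:E_n<E\},\qquad R(E)=\int_{-\infty}^EN=\sum_n(E-E_n)_+ .$$

**Definition 2.1.** Let $\omega$ be nondecreasing with $\log E\le\omega(E)=o(E)$. A potential $V$ is *tame with modulus* $\omega$ if the following holds for all large $E$. Each $x$ with $V(x)\le E$ lies in a compact convex set $P$ with
$$\operatorname{diam}P\le1,\qquad |P|\ge e^{-\omega(E)},\qquad V\le V(x)+\omega(E)\ \text{ on }P .$$

Since $\mu$ is finite, a tame potential has bounded sublevel sets. Each of the following is tame with $\omega(E)=C\log E$.

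- $V$ is bounded on a compact set satisfying an interior cone condition, and is infinite elsewhere.
- $V$ is $C^1$ and $|\nabla V|\le C(1+V)^C$. This includes finite Gaussian mixtures.
- $V$ is convex. Here $|x|\le CE$ on $\{V\le E\}$. Take the convex hull of $x$ and a fixed ball on which $V$ is bounded, and shrink it towards $x$ by the factor $c/E$.

### 2.3. Capacity Notation

Let $dd^c=\frac i\pi\partial\bar\partial$ and $\operatorname{MA}(u)=(dd^cu)^d/d!$. Then $\operatorname{MA}(\log^+|z|)$ has mass $1/d!$. For smooth convex $\phi(y)$ we have $\operatorname{MA}(\phi)=(2\pi)^{-d}\det\nabla^2\phi\,dx\,dy$. By approximation, $\operatorname{MA}(\kappa|y|)$ is the measure $(2\pi)^{-d}|B_\kappa|\,dx$ on $\mathbf R^d$.

**Definition 2.2.** Let $\phi$ be convex and finite near $0$. Let $Y$ be the interior of $\{\phi<\infty\}$, and put $\mathcal T_\phi=\mathbf R^d+iY$. Define
$$\mathcal C_\phi(E)=\sup_v\ \operatorname{MA}(v)\big(\{x\in\mathbf R^d:v(x)>V(x)-E\}\big),\qquad S_\phi(E)=\int_{-\infty}^E\mathcal C_\phi ,$$
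where $v$ runs over the locally bounded psh functions on $\mathcal T_\phi$ with $v\le\phi$. For $\phi=W^*$ we write $\mathcal C$ and $S$.

Since $W^*(0)\le0\le V$, the function $\mathcal C$ vanishes for $E\le0$. The substitutions $v\mapsto(v-\Delta)/c$ and $v\mapsto cv-\Delta$, together with $W^*(0)\le0$, give
$$\begin{aligned}
\phi\le cW^*+\Delta,\ \ c\ge1&\ \Longrightarrow\ \mathcal C_\phi(E)\le c^d\,\mathcal C(E+\Delta),\\
\phi\ge cW^*-\Delta,\ \ 0<c\le1&\ \Longrightarrow\ \mathcal C_\phi(E+\Delta)\ge c^d\,\mathcal C(E).
\end{aligned}\tag{2.1}$$

### 2.4. Preliminaries

Below, $u$ and $v$ are locally bounded psh functions on a domain, and $G$ is a relatively compact open subset. The first three facts belong to Bedford–Taylor theory [BT], [GZ].

**(P1)** $\operatorname{MA}(u)$ does not charge pluripolar sets and is biholomorphically invariant. Its mass on $\mathbb B(z,r)$ is at most $C(\operatorname{osc}_{\mathbb B(z,2r)}u)^d$. If $u=v$ outside a compact subset of $G$, then $\operatorname{MA}(u)(G)=\operatorname{MA}(v)(G)$.

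**(P2)** If $\liminf(u-v)\ge0$ at $\partial G$, then $\operatorname{MA}(v)(G\cap\{u<v\})\le\operatorname{MA}(u)(G\cap\{u<v\})$. If $v\ge u$, then $\operatorname{MA}(v)\ge\operatorname{MA}(u)$ on $\{u=v\}$.

**(P3)** Suppose that $h$ is lower semicontinuous and that $u$ is the upper regularization of the supremum of its psh minorants. Then $u\le h$ outside a pluripolar set, and $\operatorname{MA}(u)=0$ on $\{u<h\}$.

**(P4)** [DT, Theorem 1] If $\phi$ is smooth and $u\le\phi$, then $\operatorname{MA}(u)=\operatorname{MA}(\phi)$ on $\{u=\phi\}$.

The last result is stated on compact Kähler manifolds. To localize it, extend $u$ from a small ball to $\mathbf P^d$ by taking the maximum with a large multiple of a Fubini–Study potential, and extend $\phi$ to any smooth majorant.

**(P5)** [Ki] If $(\tau,z)\mapsto v_{\operatorname{Re}\tau}(z)$ is locally bounded and psh on $\mathbf C\times\mathcal T$, with $\mathcal T$ convex, then $\inf_{0<s<1}v_s$ is psh.

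**Theorem 2.3** (Berndtsson). *Let $\mathcal T$ be a convex domain. Let $(\tau,z)\mapsto U_{\operatorname{Re}\tau}(z)$ be locally bounded and psh on $\mathbf C\times\mathcal T$, with each $U_s-U_0$ bounded. Give the holomorphic functions on $\mathcal T$ the equivalent norms $(\int|f|^2e^{-2U_s})^{1/2}$. Then the dual norm of a fixed continuous functional is a log-convex function of $s$.*

For bounded domains and weights smooth up to the boundary, this follows from [B1, Theorem 1.1]; see [BL, §2]. In general, exhaust $\mathcal T$ by smooth bounded convex domains and approximate $U$ from above by convolution. For a finite combination of point evaluations, the dual norms converge by Montel's theorem. Such functionals are dense.

We also need to perturb the kernel. In the next lemma $W_1,W_2$ are measurable with $e^{-2W_j}$ integrable, and $N_1,N_2$ are the counting functions for the same $V$.

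**Lemma 2.4.** *Let $W_1\ge\theta W_2-\Delta$, where $\frac12\le\theta\le1$, $E\ge1$ and $0\le\Delta\le E$. Then*
$$N_1(\lambda)\le N_2\big(\lambda+\Delta+8(1-\theta)E+1\big)\qquad(\lambda\le2E).$$

*Proof.* Separating the cases $W_2\le8E$ and $W_2>8E$ gives
$$e^{-2W_1}\le e^{2\Delta+16(1-\theta)E}e^{-2W_2}+e^{-6E}.$$
Since $e^{-V}\le1$, the min–max principle gives the same inequality between the $n$-th eigenvalues. Finally $e^{-6E}\le e^{-2}e^{-2\lambda}$. ∎

In particular, if $W_1,W_2$ are locally bounded and $W_1/W_2\to1$ at infinity, then $N_1(E)\le N_2(E+o(E))$, and conversely.

## 3. Function space

### 3.1. Weights

**Definition 3.1.** A convex function $\phi$ is *$\eta$-regular* if it is finite exactly on an open set $Y\ni0$, is smooth there with $\nabla^2\phi>0$, tends to $+\infty$ at each point of $\partial Y$, and satisfies
$$|\partial_h^3\phi|\le\eta\,(\partial_h^2\phi)^{3/2}\qquad(h\in\mathbf R^d).$$

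The inequality says that $(\partial_h^2\phi)^{-1/2}$ is $\eta/2$-Lipschitz in $s$ along each line $y+sh$. We obtain such weights from the order-reversing transform
$$\mathcal L_MF(y)=M\log\int e^{(y\cdot\xi-F(\xi))/M}d\xi .$$
Call a lower semicontinuous convex $F$ *admissible with constant $A$* if $F\le A$ on $B_{1/A}$ and $F\ge|\cdot|/A-A$. Then $F^*$ is admissible with the same constant.

**Lemma 3.2.** *Let $F$ be admissible with constant $A$, and let $M\ge\frac12$, $0<\delta\le\frac12$, $\theta=1-\delta$. Then $\mathcal L_MF$ is $CM^{-1/2}$-regular with $C$ absolute, and*
$$\theta F^*-\Delta\le\mathcal L_MF\le(\theta F)^*+\Delta,\qquad\Delta=C(d,A)\,M\log(2+M/\delta).$$

*Proof.* For the upper bound, integrate the exponential of $y\cdot\xi-F(\xi)\le(\theta F)^*(y)-\delta F(\xi)$.

For the lower bound, fix $\xi$ and integrate only over the points $\theta\xi+\delta\zeta$ with $\zeta\in B_{1/A}$ and $y\cdot\zeta\ge0$. They fill a volume at least $c\delta^d$. By convexity, the exponent there is at least $[\theta(y\cdot\xi-F(\xi))-\delta A]/M$.

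The integral is finite exactly when $F(\xi)-y\cdot\xi$ grows at least linearly, which is an open condition on $y$. Fatou's lemma gives the blow-up at the boundary.

Let $\xi$ have density proportional to the integrand, and put $X=h\cdot\xi$. Then
$$\partial_h^2\mathcal L_MF=M^{-1}\operatorname{Var}X,\qquad\partial_h^3\mathcal L_MF=M^{-2}\,\mathbb E(X-\mathbb EX)^3 .$$
The law of $X$ is log-concave, so $|\mathbb E(X-\mathbb EX)^3|\le C(\operatorname{Var}X)^{3/2}$; see [BE]. ∎

For $\eta$-regular $\phi$, let $H_\phi$ be the space of holomorphic functions on $\mathcal T_\phi$ with
$$\|f\|^2=\int|f|^2e^{-2\phi}\,dx\,dy<\infty .$$
Put $\widetilde W=\mathcal L_{1/2}\phi$ and $\widetilde\phi=\mathcal L_{1/2}\widetilde W-\frac d2\log2\pi$. By the Paley–Wiener and Plancherel theorems,
$$g\mapsto(2\pi)^{-d/2}\int e^{-iz\cdot\xi-\widetilde W(\xi)}g(\xi)\,d\xi$$
is unitary from $L^2(\mathbf R^d)$ onto $H_\phi$. Thus $H_\phi$ is the RKHS of the stationary kernel with spectral density $e^{-2\widetilde W}$.

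The Mercer eigenvalues $e^{-2\widetilde E_n}$ of that kernel are the eigenvalues of the form $\int|f|^2d\mu$ on $H_\phi$. We define $\widetilde R$ from them as before. Every orthonormal basis of $H_\phi$ satisfies $\sum_n|f_n|^2=e^{2\widetilde\phi}$. We set $d\beta=e^{2\widetilde\phi-2\phi}dx\,dy$.

**Lemma 3.3.** *There are $\eta_0,C_0>0$, depending only on $d$, with the following property. If $\phi$ is $\eta$-regular with $\eta\le\eta_0$, then $t=C_0\sqrt\eta\le\frac12$,*
$$(1-t)\operatorname{MA}(\phi)\le\beta\le(1+t)\operatorname{MA}(\phi),$$
*and $\phi-(1-t)\widetilde\phi$ is convex on $Y$.*

*Proof.* Both claims are pointwise. They are invariant under real linear maps, imaginary translations, and subtraction of an affine function from $\phi$. So we check them at $y=0$, assuming $\phi(0)=0$, $\nabla\phi(0)=0$ and $\nabla^2\phi(0)=I$.

If $\eta=0$, then $\phi=|y|^2/2$ and the Gaussian integrals below are exact. Otherwise put $r=\eta^{-1/6}$. The Lipschitz bound along rays gives $B_r\subset Y$ and
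$$\big|\phi(y)-\tfrac12|y|^2\big|\le\eta|y|^3\le\sqrt\eta\quad\text{on }B_r .$$
By convexity, $\phi(y)\ge r|y|/3$ outside $B_r$. For $|\xi|\le r/4$, the region $|y|>r$ therefore contributes $O(e^{-cr^2})=O(\sqrt\eta)$ to $\int e^{2y\cdot\xi-2\phi}dy$. Hence
$$\widetilde W(\xi)=\tfrac12|\xi|^2+\tfrac d4\log\pi+O(\sqrt\eta)\quad\text{on }B_{r/4}.$$
By convexity, $\widetilde W(\xi)\ge r|\xi|/12$ elsewhere.

So the moments of $e^{-2\widetilde W}$ of order at most two equal those of $\pi^{-d/2}e^{-|\xi|^2}$, up to $O(\sqrt\eta)$. This means that $e^{2\widetilde\phi(0)}=(2\pi)^{-d}(1+O(\sqrt\eta))$ and $\nabla^2\widetilde\phi(0)=I+O(\sqrt\eta)$. ∎

### 3.2. Envelopes

From now on $V$ is tame with modulus $\omega$. For $\eta$-regular $\phi$ and $\lambda\in\mathbf R$, let $u_\lambda$ be the upper regularization of
$$\sup\{u\text{ psh on }\mathcal T_\phi:\ u\le\phi,\ \ u\le V-\lambda\text{ on }\mathbf R^d\}.\tag{3.1}$$
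The open sets $\Omega_\lambda=\{u_\lambda<\phi\}$ increase with $\lambda$. They are empty for $\lambda\le-\phi(0)$.

**Lemma 3.4.** *The function $u_\lambda$ is locally bounded, $\Omega_\lambda\Subset\mathcal T_\phi$, and*
$$S_\phi(E)=\int_{-\infty}^E\operatorname{MA}(\phi)(\Omega_\lambda)\,d\lambda .$$

*Proof.* Put $J(y)=y\cdot\nabla\phi(y)-\phi(y)$. We first show that $Y_\lambda=\{J\le\lambda\}$ is compact in $Y$. For $|h|=1$ and $p(s)=\phi(sh)$ we have
$$J(sh)=-\phi(0)+\int_0^srp''(r)\,dr,\qquad p''(r)\ge c(1+r)^{-2}.$$
So an upper bound on $J(sh)$ gives upper bounds on $s$, then on $p'(s)$, then on $p(s)$. Compactness follows because $\phi$ blows up at $\partial Y$.

Let $g$ be the supremum of the tangent affine functions of $\phi$ at points of $Y\setminus Y_\lambda$. Then $g\le\phi$, with equality outside $Y_\lambda$, and $g(0)\le-\lambda$. Take a smooth compactly supported $\chi$ with $0\le\chi\le1$ and $\chi=1$ near $0$. Set
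$$u=\max\big(g(y),\ \phi(y)-(\lambda+\phi(0))_+\,\chi(x/\ell)\big).$$
For large $\ell$ the second entry is convex over a neighbourhood of $Y_\lambda$, and $u=\phi$ over the complement of $Y_\lambda$. So $u$ is psh. Since $V$ has bounded sublevel sets, $u$ competes in (3.1) for large $\ell$. It equals $\phi$ outside a compact set, which proves the first two claims.

By (P1) and (P4),
$$\operatorname{MA}(u_\lambda)(\Omega_\lambda)=\operatorname{MA}(\phi)(\Omega_\lambda).$$
By (P3), the restriction of $\operatorname{MA}(u_\lambda)$ to $\Omega_\lambda$ is carried by $\{x\in\mathbf R^d:u_\lambda\ge V-\lambda\}$. Hence $\operatorname{MA}(\phi)(\Omega_\lambda)\le\mathcal C_\phi(\lambda')$ for every $\lambda'>\lambda$.

Conversely, let $v\le\phi$ be locally bounded and psh. Up to a pluripolar set, $\{x\in\mathbf R^d:v>V-\lambda\}$ lies in $\{u_\lambda<v\}\subset\Omega_\lambda$. By (P2), its $\operatorname{MA}(v)$-measure is at most $\operatorname{MA}(u_\lambda)(\Omega_\lambda)$. Thus $\mathcal C_\phi(\lambda)\le\operatorname{MA}(\phi)(\Omega_\lambda)$. Integrate the two inequalities. ∎

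The next lemma passes between pointwise bounds and bounds in $L^2(\mu)$.

**Lemma 3.5.** *Fix $r_0>0$. Let $E$ be large, and write $\omega=\omega(2E)$ and $\rho=e^{-4\omega}$. Let $u$ be psh and $f$ holomorphic on $\{|y|<r_0\}$, and let $x\in\mathbf R^d$.*

*(a) If $u\le E$, and $u\le V-E$ on $\mathbf R^d$, then $u\le V(x)-E+\omega+1$ on $\mathbb B(x,\rho)$.*

*(b) If $|f|\le e^E$ and $\int|f|^2d\mu\le e^{-2E}$, then $|f(x)|\le e^{V(x)-E+C\omega}$.*

*Proof.* Both claims are trivial if $V(x)>2E$. Otherwise take $P$ from Definition 2.1 at level $2E$. Choose $x+v_1,\dots,x+v_d\in P$ maximizing $|\det(v_j)|$. By Cramer's rule, $P\subset x+\sum_j[-1,1]v_j$, so $|\det(v_j)|\ge2^{-d}e^{-\omega}$.

Put $\Phi(\zeta)=x+c\sum_j\zeta_jv_j$ with $c=\min(1,r_0)/(3d)$. This map sends $[0,1]^d$ into $P$, and sends the polydisc of radius $2$ into $\{|y|<r_0\}$. Its inverse has Lipschitz constant and Jacobian at most $Ce^\omega$.

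(a) Let $a=V(x)-E+\omega\ge-E$. Then $u\circ\Phi\le a$ on $[0,1]^d$, and $u\circ\Phi\le a+2E$ on the polydisc. In the disc of radius $2$ slit along $[0,1]$, the harmonic measure of the circle at $\zeta$ is at most $C|\zeta|^{1/2}$. The two-constants theorem, applied in each variable in turn, gives
$$u(\Phi(\zeta))\le a+CE\sum_j|\zeta_j|^{1/2}.$$
On $\mathbb B(x,\rho)$ we have $|\zeta|\le Ce^{-3\omega}\le CE^{-3}$, which proves (a).

(b) The norm of $f\circ\Phi$ in $L^2([0,1]^d)$ is at most $Ce^{V(x)-E+2\omega}$. Let $p$ be its Taylor polynomial of degree $m=\lceil4E\rceil$ in each variable. By Cauchy's estimates, $|f\circ\Phi-p|\le e^{-E}$ on $[0,1]^d$. Expansion in Legendre polynomials gives
$$|f(x)|=|p(0)|\le(m+1)^d\|p\|_{L^2([0,1]^d)}.$$
Since $\omega\ge\log E$, this proves (b). ∎

### 3.3. Eigenvalues

The next estimate is uniform in the weight. This will allow the weight to depend on $E$.

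**Proposition 3.6.** *Fix $r_0>0$. There are $C$ and $E_0$, depending only on $d,r_0,V$, with the following property. Let $\phi$ and $t$ be as in Lemma 3.3, with $|\phi|,|\widetilde\phi|\le\Delta$ on $B_{r_0}$. For $E\ge\max(E_0,\Delta)$ and $L=C(\Delta+\omega(2E)+tE)$,*
$$\widetilde R(E-L)\le(1+t)\,S_\phi(E+1),\qquad(1-t)\,S_\phi(E-L)\le\widetilde R(E).$$

*Proof of the first inequality.* Choose an integer $j_0\ge0$ with $u_{E-j_0}=\phi$, and put
$$U_s=\max_{0\le j\le j_0}(u_{E-j}-js),\qquad\nu(z)=\#\{j\ge0:z\in\Omega_{E-j}\}.$$
This family satisfies the hypotheses of Theorem 2.3, and $U_0=\phi$. Taking $j=\nu(z)$ shows that
$$0\le\phi-U_s\le s\nu\qquad(s\ge0).$$

Define $T_s$ on $H_\phi$ by $\langle T_sf,f\rangle=\int|f|^2e^{-2U_s}$. The function $\nu$ is bounded and compactly supported. So for $s\ge0$ the operator $T_s-I$ is positive and of trace class, and
$$\operatorname{tr}(T_s-I)=\int(e^{2(\phi-U_s)}-1)\,d\beta\le\int(e^{2s\nu}-1)\,d\beta .$$

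Let $(g_n)$ be an orthonormal basis with $T_1g_n=\kappa_ng_n$, so that $\kappa_n\ge1$. For the weight $U_s$, the squared dual norm of $\langle\cdot,g_n\rangle$ is $\langle T_s^{-1}g_n,g_n\rangle$. By Theorem 2.3 it is at most $\kappa_n^{-s}$ for $0\le s\le1$. By Cauchy–Schwarz,
$$\langle T_sg_n,g_n\rangle\ge\langle T_s^{-1}g_n,g_n\rangle^{-1}\ge\kappa_n^s\ge1+s\log\kappa_n .$$
Subtract $1$, sum over $n$, divide by $s$, and let $s\downarrow0$. With Lemmas 3.3 and 3.4 we obtain
$$\tfrac12\sum_n\log\kappa_n\le\int\nu\,d\beta=\sum_{j\ge0}\beta(\Omega_{E-j})\le(1+t)\,S_\phi(E+1).\tag{3.2}$$

If $u$ competes in (3.1) at level $E-j$, then Lemma 3.5(a) applies to $u-j$. Hence $U_1\le V(x)-E+\omega+1$ on $\mathbb B(x,\rho)$ for every real $x$. The sub-mean value inequality gives
$$e^{2E}|f(x)|^2e^{-2V(x)}\le C\rho^{-2d}e^{2\omega}\int_{\mathbb B(x,\rho)}|f|^2e^{-2U_1}.$$
Integrating in $x$ yields $e^{2(E-L)}\int|f|^2d\mu\le\langle T_1f,f\rangle$. By the min–max principle,
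$$2\sum_n(E-L-\widetilde E_n)_+\le\sum_n\log\kappa_n .$$
Together with (3.2), this is the first inequality.

*Proof of the second inequality.* Let $(f_n)$ be an orthonormal basis of $H_\phi$ that diagonalizes the form $\int|f|^2d\mu$. Put $a_n=(E-\widetilde E_n)_+$ and
$$v_s=\tfrac12\log\sum_ne^{-2sa_n}|f_n|^2,\qquad\bar a=e^{-2\widetilde\phi}\sum_na_n|f_n|^2 .$$
Then $v_{\operatorname{Re}\tau}(z)$ is psh in $(\tau,z)$, so $v_s$ is convex in $s$. Moreover
$$v_0=\widetilde\phi,\qquad\partial_sv_s|_{s=0}=-\bar a,\qquad\int\bar a\,d\beta=\sum_na_n=\widetilde R(E).$$

The number $e^{v_1(x)}$ is the supremum of $|f(x)|$ over all $f=\sum c_ne^{-a_n}f_n$ with $\sum|c_n|^2\le1$. Each such $f$ satisfies $|f|\le e^{\widetilde\phi}$ and $\int|f|^2d\mu\le e^{-2E}$. Lemma 3.5(b) therefore gives $v_1\le V-E+C\omega$ on $\mathbf R^d$.

Fix $z_0\in\mathcal T_\phi$ and let $a=\bar a(z_0)\ge0$. By (P5), the function $w=\inf_{0<s<1}(v_s+sa)$ is psh. We have $w\le\widetilde\phi$ and $w\le v_1+a$, and convexity in $s$ gives $w(z_0)=\widetilde\phi(z_0)$. By Lemma 3.3,
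$$u=(1-t)w+\big(\phi-(1-t)\widetilde\phi\big)$$
is psh. It satisfies $u\le\phi$ and $u(z_0)=\phi(z_0)$. On $\mathbf R^d$,
$$u\le(1-t)(V-E+a+C\omega)+2\Delta\le V-(E-L-a).$$
Thus $z_0\notin\Omega_\lambda$ for $\lambda\le E-L-a$, and so
$$\int_{-\infty}^{E-L}\mathbf 1_{\Omega_\lambda}(z_0)\,d\lambda\le\bar a(z_0).$$
Integrate against $\beta$ and use Lemmas 3.3 and 3.4. ∎

We can now prove the capacity formula.

**Theorem 3.7.** *Let $W$ be a convex potential, and let $V$ be tame with modulus $\omega$. For all large $E$,*
$$N(E)\le(1+\varepsilon)\,\mathcal C\big((1+\varepsilon)E\big),\qquad\mathcal C(E)\le(1+\varepsilon)\,N\big((1+\varepsilon)E\big),$$
*where*
$$\varepsilon=C\Big(E^{-1/6}+\frac{\omega(4E)}E\Big)^{1/2}.$$
*If instead $V$ is convex and $W$ is tame, the same holds with $V$ and $W$ exchanged in the definition of $\mathcal C$.*

*Proof.* The last assertion follows from the symmetry in §2.2.

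Translating $W$ does not change $N$. It adds a linear function of $y$ to $W^*$, which does not change $\mathcal C$. So we may assume that $W$ is admissible. Put $\delta=E^{-1/6}$, $\theta=1-\delta$, $M=\delta^{-4}$, and
$$\phi_-=\mathcal L_MW,\qquad\phi_+=\theta^{-2}\mathcal L_M(W/\theta).$$
By Lemma 3.2 both weights are $C\delta^2$-regular, so $t=O(\delta)$. The same lemma gives, with $\Delta=O(E^{2/3}\log E)$,
$$\theta W^*-\Delta\le\phi_-\le(\theta W)^*+\Delta,\qquad\theta^{-1}(W/\theta)^*-\Delta\le\phi_+\le\theta^{-2}W^*+\Delta .\tag{3.3}$$

Apply $\mathcal L_{1/2}$ to the upper bound for $\phi_-$ and to the lower bound for $\phi_+$. Using Lemma 3.2 again, we get
$$\widetilde W_-\ge\theta^2W-C\Delta,\qquad\widetilde W_+\le W/\theta+C\Delta .\tag{3.4}$$
By (3.3), each $\phi_\pm$ lies between two uniformly admissible functions, up to $O(\Delta)$. By Lemma 3.2 this property passes to $\widetilde W_\pm$, and then to $\widetilde\phi_\pm$. Hence $|\phi_\pm|,|\widetilde\phi_\pm|\le C\Delta$ on a ball independent of $E$, and Proposition 3.6 applies.

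Let $L=C(\delta E+\omega(2E))$. We compare eigenvalues by (3.4) and Lemma 2.4, and capacities by (3.3) and (2.1). This gives
$$R(E-2L)\le\widetilde R_+(E-L)\le(1+t)S_{\phi_+}(E+1)\le(1+t)\theta^{-2d}S(E+L),$$
$$(1-t)\theta^dS(E-2L)\le(1-t)S_{\phi_-}(E-L)\le\widetilde R_-(E)\le R(E+L).$$
These hold for every large $E$. With $\gamma=C(E^{-1/6}+\omega(4E)/E)$, it follows that for $E/2\le\lambda\le3E/2$,
$$R(\lambda)\le(1+\gamma)S(\lambda+\gamma E),\qquad S(\lambda)\le(1+\gamma)R(\lambda+\gamma E).$$

It remains to remove the integration. Put $h=\sqrt\gamma\,E$ and $E'=E+h+\gamma E$. The functions $N$ and $\mathcal C$ are nondecreasing and vanish on $(-\infty,0]$. In particular $S(E')\le2E\,\mathcal C(E')$. Therefore
$$\begin{aligned}
hN(E)\le R(E+h)-R(E)&\le(1+\gamma)S(E')-(1-\gamma)S(E-\gamma E)\\
&\le(h+6\gamma E)\,\mathcal C(E').
\end{aligned}$$
This is the first inequality. Exchanging $(N,R)$ with $(\mathcal C,S)$ gives the second. ∎

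In the Gaussian case no smoothing is needed, and the error is much smaller.

**Theorem 3.8.** *Let $W$ be a positive definite quadratic form, and let $V$ be tame with modulus $\omega$. For large $E$,*
$$S\big(E-C\omega(4E)\big)\le\tfrac12\sum_n\log^+\big(e^{2E}\Lambda_n\big)\le S\big(E+C\omega(4E)\big).$$
*With $V$ and $W$ exchanged, the same holds for every kernel with tame $W$ under a Gaussian measure.*

*Proof.* The middle term is $R(E)$. The weight $\phi=W^*$ is $0$-regular, and $\widetilde W-W$ is constant. Apply Proposition 3.6 with $t=0$ and constant $\Delta$. ∎

## 4. Examples and Results Comparison

### 4.1. Radial kernels and measures

Let $V$ and $W$ be radial convex potentials vanishing at $0$. Write $\{V\le E\}=B_{a(E)}$ and $\{W\le E\}=B_{b(E)}$. The radii $a(E)$ and $b(E)$ are concave and nondecreasing.

**Theorem 4.1.** *(i) If $a(E)b(E)/E\to\infty$, then*
$$N(E)\sim(2\pi)^{-d}\big|\{(x,\xi):V(x)+W(\xi)\le E\}\big| .$$

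*(ii) If $a(E)b(E)/E\to0$, then*
$$N(E)\sim\frac1{d!}\left(\frac E{\log\big(E/(a(E)b(E))\big)}\right)^d .$$

*Proof.* By convexity of $V$ and $W$, replacing $E$ by $(1+\epsilon)E$ changes each right side by a factor $1+O(\epsilon)$. By Theorem 3.7, it suffices to prove the statements for $\mathcal C$. Fix a small $\epsilon>0$ and write $a=a(E)$, $b=b(E)$. We will use
$$W^*(y)=\sup_{s\ge0}\big(b(s)|y|-s\big)\ge\max(0,\ b|y|-E).$$

*(i), upper bound.* The convex set $\Sigma=\{V+W\le E\}$ contains $\frac12(B_a\times B_b)$. Tile $\mathbf R^d$ by closed cubes $Q$ of side $\ell=\epsilon a$. By hypothesis, $E/(\epsilon b)=o(\ell)$.

Let $v\le W^*$ be locally bounded and psh. Only cubes with $\lambda:=E-\min_QV>0$ meet $\{v>V-E\}$. For such a cube put
$$\kappa=b(\lambda)+\epsilon b,\qquad1/\tau=b'(\lambda)+\epsilon b/E,$$
where $b'$ is the right derivative. Then $\tau=o(\ell)$, uniformly in $Q$. By concavity,
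$$b(s)\le b(\lambda)+b'(\lambda)(s-\lambda)\le\kappa+(s-\lambda)/\tau\qquad(s\ge0).$$
So $W^*$ is finite near $B_\tau$, and $W^*\le\kappa\tau-\lambda$ on $B_\tau$.

Compare $v$ with the convex function
$$w=\kappa\big(|y|+\operatorname{dist}(x,Q)\big)-\lambda\quad\text{on}\quad G=\{|y|+\operatorname{dist}(x,Q)<\tau\}.$$
We have $w\ge v$ on $\partial G$, and $w<v$ on $Q\cap\{v>V-E\}$. By (P2),
$$\operatorname{MA}(v)(Q\cap\{v>V-E\})\le\operatorname{MA}(w)(G)=(2\pi)^{-d}|Q||B_\kappa|+O(\kappa^d\tau\ell^{d-1}).$$
For the error term, cover the part of $G$ not lying over the interior of $Q$ by $O((\ell/\tau)^{d-1})$ balls of radius $\tau$, and use (P1).

All the sets $Q\times B_\kappa$ lie in $(1+C\epsilon)\Sigma$. Summing over $Q$ gives $\mathcal C(E)\le(1+C\epsilon)(2\pi)^{-d}|\Sigma|$ for large $E$.

*(i), lower bound.* With $\operatorname{sinc}\zeta=\sin\zeta/\zeta$, define the psh function
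$$\psi(z)=E\sum_j\log|\operatorname{sinc}(\epsilon bz_j/E)| .$$
It satisfies $\psi\le\sqrt d\,\epsilon b|y|$ and $\psi(iy)\ge0$. Also $\psi(x)\le-E$ for real $x$ with $\max_j|x_j|\ge3E/(\epsilon b)$.

Using the cubes with $\lambda_Q:=E-\sup_QV\ge0$, set
$$v(z)=\max_Q\ \max_{x'\in Q}\ \big(b(\lambda_Q)|y|-\lambda_Q+\psi(z-x')\big).$$
This function is continuous and psh, and $v\le(1+C\epsilon)W^*+C\epsilon E$.

For $x\in Q$ we have $v\ge b(\lambda_Q)|y|-\lambda_Q$. Equality holds at the real points of $Q$ at distance at least $3E/(\epsilon b)$ from $\partial Q$. On the set of these points $v\ge V-E$, and (P2) gives $\operatorname{MA}(v)\ge(2\pi)^{-d}|B_{b(\lambda_Q)}|\,dx$.

The sets $Q\times B_{b(\lambda_Q)}$ cover $(1-C\epsilon)\Sigma$. By (2.1),
$$\mathcal C((1+C\epsilon)E)\ge(1-C\epsilon)(2\pi)^{-d}|\Sigma|$$
for large $E$. This proves (i).

*(ii), upper bound.* Put $\varrho=E/(ab)\to\infty$. Since $b(s)\le b\max(1,s/E)$, every competitor $v$ satisfies $v\le\epsilon E$ on $\mathbb B(0,\epsilon E/b)$. On this ball compare $v$ with
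$$w=m\log^+(|z|/a)-E,\qquad m=(1+\epsilon)E/\log(\epsilon\varrho).$$
We have $w=\epsilon E$ on the boundary. The real set $\{v>V-E\}$ lies in $B_a\cap\{w<v\}$. Hence $\mathcal C(E)\le m^d/d!$ by (P2).

*(ii), lower bound.* Let $g(\zeta)=\log|\zeta+\sqrt{\zeta^2-1}|\le\log(1+2|\zeta|)$ be the Green function of $[-1,1]$. The measure $\operatorname{MA}(\max_jg(\zeta_j))$ has mass $1/d!$ and is carried by $[-1,1]^d$. Put
$$s=\sin\frac{\epsilon^2}{d\varrho},\qquad m=\frac{(1-3\epsilon)E}{\log(3/s)},\qquad v=m\max_jg\Big(\frac{\sin(\epsilon bz_j/E)}s\Big)-(1-2\epsilon)E .$$
Since $m\le E$, we have $v\le\epsilon(b|y|-E)\le W^*$.

On the real cube $\max_j|x_j|\le\epsilon a/d$ we have $V\le\epsilon E$, so $v=-(1-2\epsilon)E>V-E$ there. By biholomorphic invariance, this cube has $\operatorname{MA}(v)$-measure $m^d/d!$. Since $\log(3/s)\sim\log\varrho$, letting $\epsilon\to0$ proves (ii). ∎

**Example 1.** Take $V=|x|^p$ and $W=|\xi|^q$ with $p,q\ge1$. The phase-space law (i) holds if $\frac1p+\frac1q>1$. If $\frac1p+\frac1q<1$, then
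$$\log\frac1{\Lambda_n}\sim\frac2d\Big(1-\frac1p-\frac1q\Big)(d!\,n)^{1/d}\log n .$$
For $d=1$ and $p=q=4$, this shows that the singular value bound in [Az, Example 4.14] has the correct leading term.

**Example 2.** Let $\frac1p+\frac1q=1$ with $1<p<\infty$. Let $V$ be tame and $p$-homogeneous, and let $W$ be convex and $q$-homogeneous. Neither needs to be radial. The substitution $v\mapsto Ev(E^{-1/p}z)$ gives $\mathcal C(E)=E^d\mathcal C(1)$. By Theorem 3.7, $0<\mathcal C(1)<\infty$ and
$$\log(1/\Lambda_n)\sim2\big(n/\mathcal C(1)\big)^{1/d}.\tag{4.1}$$
Here the phase-space constant can be wrong. For $d=1$, $V=x^2/2$ and $W=\xi^2/2$, it predicts $N(E)\sim E$, whereas [ZWRM] gives $N(E)\sim E/\log(1+\sqrt2)$.

**Example 3.** The inverse multiquadric $(c^2+|x|^2)^{-s}$ with $s>d/2$ has $W\sim c|\xi|/2$. By Lemma 2.4 we may take $W=c|\xi|/2$. Let $\mu$ be Lebesgue measure on a compact set $X$ with an interior cone condition. The substitution $v\mapsto Ev$ again gives (4.1). Now $\mathcal C(1)$ is the Bedford–Taylor capacity of $X$ in the tube $\{|y|<c/2\}$, in the normalization of §2.3.

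### 4.2. The GGRBF kernel

**Theorem 4.2.** *Let $\Lambda_n$ be the Mercer eigenvalues of $K_{\sigma,\sigma_0}$ in $L^2(\mu)$.*

*(i) If $\mu$ has density proportional to $e^{-\alpha^2|x|^2}$, then*
$$\log\frac1{\Lambda_n}\sim\left(\frac{8\alpha^2}{3d\,\sigma_0^2}\,(c_dn)^{2/d}\log n\right)^{1/3},\qquad c_d=\frac{\Gamma(\frac d2+1)\,\Gamma(\frac{3d}2+1)}{d!}.$$

*(ii) If $\mu$ has a bounded, compactly supported density that is bounded away from zero on some ball, then*
$$\log(1/\Lambda_n)\sim(d!\,n)^{1/d}\log\log n .$$

*Proof.* With $s_l=\sigma^2+l\sigma_0^2$, we have $K_{\sigma,\sigma_0}=e^{-1}\sum_le^{-s_l|x|^2}/l!$. So at $|\xi|=r$ the spectral density is
$$e^{-2W}=e^{-1}\sum_{l\ge0}\frac{(\pi/s_l)^{d/2}}{l!}\,e^{-r^2/(4s_l)} .$$
The single term $l=\lceil r/(2\sigma_0\sqrt{\log r})\rceil$ gives $2W\le(1+o(1))\,r\sqrt{\log r}/\sigma_0$.

For the converse, use $r^2/(4s_l)\ge rh-s_lh^2$ with $h=\sqrt{\log r}/\sigma_0$. Summing over $l$ gives $e^{-2W}\le C\exp(-rh+\sigma^2h^2+r)$. Hence $2W\sim r\sqrt{\log r}/\sigma_0$.

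By Lemma 2.4 we may replace $W$ by the convex potential
$$\frac1{2\sigma_0}\int_0^{|\xi|}\sqrt{\log(2+r)}\,dr,\qquad\text{for which}\quad b(E)\sim\frac{2\sigma_0E}{\sqrt{\log E}} .$$
Constant factors in $\mu$ only shift the $E_n$ by a constant.

In case (i), $V=\alpha^2|x|^2/2$ and $ab/E\to\infty$. Theorem 4.1(i) gives
$$N(E)\sim\frac{|B_1|\,\sigma_0^d}{(2\pi)^d(\log E)^{d/2}}\int(2E-\alpha^2|x|^2)_+^d\,dx=\frac1{c_d}\Big(\frac{\sigma_0}{2\alpha}\Big)^d\frac{(2E)^{3d/2}}{(\log E)^{d/2}} .$$

In case (ii), $\mu$ lies between multiples of Lebesgue measure on two balls. For a ball, $a$ is constant and $\log(E/(ab))\sim\frac12\log\log E$. Theorem 4.1(ii) gives $N(E)\sim(2E/\log\log E)^d/d!$.

Inverting these two relations proves the theorem. ∎

The second question of [Si] concerns the functions $\mathcal H_n=(-1)^nw^{(n)}/w$, where $w=K_{\sigma,\sigma_0}$ on $\mathbf R$. For $\sigma_0=0$ they are Hermite polynomials.

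**Proposition 4.3.** *For $\sigma_0>0$, the family $(\mathcal H_n)$ is not orthogonal in $L^2(w\,dx)$.*

*Proof.* With $g=e^{-\sigma_0^2x^2}$ we have $\mathcal H_1=2\sigma^2x-g'$. Both $\hat g$ and $\hat w$ are positive. Integration by parts and Plancherel's theorem give
$$\int\mathcal H_1\mathcal H_3\,w=\int\mathcal H_1'''\,w=-\int g^{(4)}w=-\frac1{2\pi}\int\xi^4\hat g\,\hat w<0 .\qquad∎$$

The following table gives the leading term of $\log(1/\Lambda_n)$ for the two kernels when $d=1$.

| Kernel | Gaussian measure $e^{-\alpha^2x^2}dx$ | Lebesgue measure on an interval |
|---|---|---|
| GRBF | $2n\operatorname{arsinh}\frac{\alpha}{2\sigma}$ [ZWRM] | $n\log n$ [W2] |
| GGRBF | $\big(\frac{3\pi^2\alpha^2}{8\sigma_0^2}\,n^2\log n\big)^{1/3}$ | $n\log\log n$ |

The two kernels differ pointwise by a factor between $e^{-1}$ and $1$. Nevertheless, every $\sigma_0>0$ changes the order of decay, and $\sigma$ disappears from the leading term.

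## 5. Future Directions

**Future Direction 1.** Theorem 3.7 needs one of the two potentials to be convex. We do not know what replaces the tube $\mathcal T_{W^*}$ when neither is.

**Future Direction 2.** Our asymptotics concern $\log\Lambda_n$. An asymptotic formula for $\Lambda_n$ itself, and a pointwise description of the eigenfunctions, remain to be found for the GGRBF kernel under a Gaussian measure.

**Future Direction 3.** If both potentials in Example 2 are convex, then (4.1) shows that $\mathcal C(1)$ is unchanged when $V$ and $W$ are exchanged. A proof of this identity within pluripotential theory would be of interest.
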